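# How Tight Can High-Order Convex Upper Bounds on the Partition Function Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex upper bounds on the log-partition function improve as their regions grow, and we determine where this process ends. For attractive models with bounded interactions we prove that regions of radius poly$(1/\epsilon)$ give error at most $\epsilon n$. This holds on every graph, at every fixed temperature and for arbitrary local fields. For binary models with mixed couplings on graphs of large girth we identify the limit: it is half the log-partition function of an attractive double cover. On graphs of logarithmic girth this value is reached with regions of constant size, and regions of size $n^{c}$ do not improve on it. We also prove exponential convergence under correlation decay. Together these results give an unconditional dichotomy for families of potentials with arbitrary local fields, and a sharp threshold for Ising models.

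## 1 Introduction

Upper bounds on the partition function certify likelihoods and provide convex surrogates for learning. Most are built in the same way. The joint distribution is replaced by locally consistent beliefs over regions, and the entropy is replaced by a concave combination of local entropies. Spanning trees [24], conditional entropies [10] and the fractional coverings of Hazan, Peng and Shashua [13] all follow this recipe, and larger regions give tighter bounds.

This leaves open whether tightening ever reaches the truth. On a grid it does, because large regions have negligible boundaries. On a general sparse graph the boundary of a region is comparable to its volume. Moreover, at low temperature correlations need not decay, and locally consistent beliefs need not come from any distribution.

In this paper we answer the question in three settings.

* **Attractive models.** An explicit concave program over regions of radius poly$(1/\epsilon)$ is within $\epsilon n$ of $\ln Z$ (Theorem 2). No assumption is made on the geometry or on the number of phases.
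* **Mixed couplings.** For binary pairwise models of large girth, the best convex bound equals $\frac12\ln\hat Z\pm\epsilon n$, where $\hat Z$ belongs to an attractive double cover. This holds for all region sizes from a constant up to an exponential in the girth (Theorem 4).
* **Correlation decay.** The error of the same program decreases exponentially with the radius (Theorem 5).

We first set up the bounds, and then prove these results in turn. We then derive necessary and sufficient conditions for convergence, and show that fractional coverings alone never converge on expanders.

## 2 Notations, Problem Setup and Background

Consider variables $x_1,\dots,x_n\in\{0,\dots,q-1\}$ with distribution $p(x)=e^{\phi(x)}/Z$, where

$$\phi(x)=\sum_i\theta_i(x_i)+\sum_\alpha\phi_\alpha(x_\alpha).$$

Two variables are neighbors if they share a factor $\alpha$, and $B_R(i)$ is the ball of radius $R$ around $i$. Set $o_\alpha=\max\phi_\alpha-\min\phi_\alpha$. The *interaction strength* is

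$$W=\max\Big\{1,\ \max_i\sum_{\alpha\ni i}o_\alpha\Big\},$$

which does not involve the local fields $\theta_i$. The model is *attractive* if each factor is supermodular, that is, $\phi_\alpha(x\vee y)+\phi_\alpha(x\wedge y)\ge\phi_\alpha(x)+\phi_\alpha(y)$.

An *entropy bound of width $k$* is an inequality

$$H(x)\le\sum_{|S\cup T|\le k}c_{S,T}\,H(x_S\mid x_T),\qquad c_{S,T}\ge0,\tag{1}$$

that holds for all finitely valued random variables. Fractional coverings, mixtures of trees or hypertrees, and conditional entropy decompositions have this form.

*Beliefs* over a family of regions are distributions $b_S(x_S)$ that agree under marginalization. We write $E_b\phi$ for the sum of the expected potentials, and $H_b$ for local entropies. The fully tightened bound of width $k$ is

$$U^{(k)}=\inf_{c}\ \max_b\Big\{E_b\phi+\sum c_{S,T}H_b(x_S\mid x_T)\Big\}.\tag{2}$$

Here $c$ ranges over all bounds (1), $b$ ranges over beliefs on all sets of size at most $k$, and $k$ is at least the size of every factor.

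Our positive results concern one explicit program. Given an order of the variables, let $P_i^R$ be the set of variables in $B_R(i)$ that precede $i$. Define

$$U_R=\max_b\Big\{E_b\phi+\mathop{\mathrm{avg}}_{\text{orders}}\ \sum_iH_b(x_i\mid x_{P_i^R})\Big\},\tag{3}$$

where $b$ ranges over beliefs on all subsets of balls of radius $R\ge1$. The objective is concave. For bounded degree and fixed $R$ the program has size $O(n)$. Since conditioning reduces entropy,

$$\ln Z\le U^{(k)}\le U_R\qquad\text{whenever }k\ge\max_i|B_R(i)|.$$

We use two facts about random perturbations [12]. Let $\gamma_i=(\gamma_i(a))_{0\le a<q}$ consist of independent Gumbel variables with mean zero.

**(G1)** If each $x_i$ is a function of $\gamma_1,\dots,\gamma_i$, then $E[\phi(x)+\sum_i\gamma_i(x_i)]\le\ln Z$.

**(G2)** For a distribution $\pi$, the state $X=\arg\max_a\{\ln\pi(a)+\gamma_i(a)\}$ has law $\pi$, and $E\gamma_i(X)=H(\pi)$.

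Both follow from the Gumbel-max identity $E\max_a\{u_a+\gamma_i(a)\}=\ln\sum_ae^{u_a}$. For (G1), apply it to $i=n,\dots,1$ in turn.

## 3 Tight Upper Bounds for Attractive Models

We bound (3) in two steps. First we construct a certificate for $\ln Z$ from independent perturbations. Then we extract perturbations from the beliefs, and show that the certificate can hardly distinguish them from independent ones. The second step requires that each perturbation have a bounded *total* effect on the certificate, however large its neighborhood is.

In this section constants depend only on $q$. Fix the order $1,\dots,n$ and $0<\epsilon<1/2$. Let $E_u$ denote expectation over independent $\gamma_{u+1},\dots,\gamma_n$, so that $E=E_0$. Let $\bar\gamma_i$ be $\gamma_i$ clipped to $[-M,M]$, where $M=1+\ln(1/\epsilon)$. Then $E\|\gamma_i-\bar\gamma_i\|_1=O(\epsilon)$.

**Theorem 1.** *For every attractive model there are an integer $K=O(W^2/\epsilon^2)$ and functions $s_{\alpha,i}(a;\gamma)$, $i\in\alpha$, with the following properties. Write $s_i=\sum_{\alpha\ni i}s_{\alpha,i}$.*

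*(a) $\phi_\alpha(x_\alpha)\le\phi_\alpha(0)+\sum_{i\in\alpha}s_{\alpha,i}(x_i;\gamma)$ for all $x_\alpha$ and $\gamma$.*

*(b) $s_{\alpha,i}$ depends only on those $\gamma_j$ with $j\in B_K(i)$.*

*(c) With $m_i(\gamma)=\max_a\{\theta_i(a)+\bar\gamma_i(a)+E_is_i(a;\gamma)\}$,*

$$\sum_\alpha\phi_\alpha(0)+\sum_iEm_i\le\ln Z+O(\epsilon n).$$

*(d) If $\gamma$ and $\gamma'$ differ only in their $u$-th vector, then*

$$\sum_iE_u\max_a|s_i(a;\gamma)-s_i(a;\gamma')|=O(KM).$$

**Proof:** *Encoding.* Represent $x_i$ by the bits $z_{ia}=1[x_i\ge a]$, $1\le a<q$. These bit vectors are the vertices of

$$Q=\{1\ge z_1\ge\dots\ge z_{q-1}\ge0\}.$$

Let $|z_i|$ be the number of ones in $z_i$, and extend each factor to arbitrary bit vectors by

$$\psi_\alpha(z)=\phi_\alpha\big((|z_i|)_{i\in\alpha}\big)+o_\alpha\sum_{i\in\alpha}\Big(|z_i|^2-\sum_a(2a-1)z_{ia}\Big).$$

The added term vanishes on valid encodings. For two bits of one variable, the mixed difference of $\psi_\alpha$ is at least $-2o_\alpha+2o_\alpha=0$. For bits of different variables it is nonnegative by assumption. Hence $\psi_\alpha$ is supermodular. Flipping one bit changes $\psi=\sum_\alpha\psi_\alpha$ by at most $\Lambda=2qW$.

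For a real vector $z$, switch on the bits in decreasing order of $z$. Let $g(z)$ be the vector of the resulting increments of $\psi$. It is the sum of the corresponding vectors $g_\alpha(z)$ of the factors. The standard properties of the greedy algorithm [19] are:

* $\psi_\alpha(w)\le\psi_\alpha(0)+g_\alpha(z)\cdot w$ for every bit vector $w$;
* $\hat\psi(z):=g(z)\cdot z\le g(z')\cdot z$ for all $z'$;
* $\psi(0)+\hat\psi(z)=\int_0^1\psi(1[z>\tau])\,d\tau$ when $0\le z\le1$.

*Smoothing.* Set $\lambda=\epsilon/\Lambda$, $\eta=\lambda/(2\Lambda)$ and $K=\lceil1/(\eta\epsilon)\rceil$. Let $G(z)$ be the average of $g(z+\lambda\xi)$ over $\xi$ uniform in the unit cube, and define $G_\alpha$ likewise. The second property gives

$$G(z)\cdot z\le\hat\psi(z)+2q\epsilon n.\tag{4}$$

We claim that $T(z)=z+\eta G(z)$ is nonexpansive in $\ell_1$. By supermodularity, each coordinate of $G$ is nondecreasing in the other coordinates of $z$. By smoothing, it is $(2\Lambda/\lambda)$-Lipschitz in its own coordinate. So $T$ preserves order. Also, the coordinates of $G$ have the constant sum $\psi(1)-\psi(0)$. Therefore, as in [6],

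$$\|Tz-Tz'\|_1\le\mathbf 1\cdot\big(2T(z\vee z')-Tz-Tz'\big)=\|z-z'\|_1 .$$

The Euclidean projection $\Pi$ onto $Q$ is also nonexpansive in $\ell_1$. Indeed, it is continuous and piecewise affine, and each linear part averages some blocks of coordinates and annihilates the rest.

*Iteration.* Let $\ell_{ia}=(\theta_i+\bar\gamma_i)(a)-(\theta_i+\bar\gamma_i)(a-1)$. Starting from $z^0=0$, define

$$z_i^{t+1}=\Pi\big(z_i^t+\eta E_iG_i(z^t)+\eta\ell_i\big),\qquad s_{\alpha,i}(a;\gamma)=\frac1K\sum_{t<K}\ \sum_{1\le a'\le a}G_{\alpha}(z^t)_{ia'}.$$

Each $z_i^t$ is a function of $\gamma_1,\dots,\gamma_i$. Property (a) is an average of greedy inequalities. Property (b) holds because information travels distance one per iteration.

To prove (c), put $v^t=E_iG_i(z^t)$. For $w\in Q$ the projection satisfies

$$2\eta\,(v^t+\ell_i)\cdot(w-z_i^{t+1})\le\|w-z_i^t\|_2^2-\|w-z_i^{t+1}\|_2^2-\|z_i^{t+1}-z_i^t\|_2^2 .$$

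Add the inequality $2\eta\,v^t\cdot(z_i^{t+1}-z_i^t)\le\|z_i^{t+1}-z_i^t\|_2^2+\eta^2q\Lambda^2$, average over $t$, and maximize over $w$. This yields

$$m_i\le\theta_i(0)+\bar\gamma_i(0)+\frac1K\sum_{t<K}\big(v^t\cdot z_i^t+\ell_i\cdot z_i^{t+1}\big)+q\epsilon .$$

Now take expectations and sum over $i$. We have $E[v^t\cdot z_i^t]=E[G_i(z^t)\cdot z_i^t]$, so (4) applies. Replacing $\hat\psi(z^t)$ by $\hat\psi(z^{t+1})$ changes the average over $t$ by at most $q\Lambda n/K=O(\epsilon n)$.

Up to $O(\epsilon n)$, the left side of (c) is therefore at most an average of terms

$$\int_0^1E\Big[\phi(x^\tau)+\sum_i\bar\gamma_i(x_i^\tau)\Big]d\tau,$$

where $x^\tau$ is encoded by $1[z^{t+1}>\tau]$. By (G1), each term is at most $\ln Z+O(\epsilon n)$.

To prove (d), let $\delta_t=E_u\|z^t(\gamma)-z^t(\gamma')\|_1$. The variables $i<u$ contribute nothing to $\delta_t$. For $i\ge u$ we have $z_i^{t+1}=\Pi(E_iT_i(z^t)+\eta\ell_i)$. Nonexpansiveness and Jensen's inequality give $\delta_{t+1}\le\delta_t+O(\eta M)$. Finally, $G=(T-\mathrm{id})/\eta$ is $(2/\eta)$-Lipschitz in $\ell_1$, so its change is $O(KM)$. □

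**Theorem 2.** *There is a constant $C=C(q)$ such that every attractive model satisfies*

$$\ln Z\le U_R\le\ln Z+\epsilon n\qquad\text{whenever}\qquad R\ge C\,W^6\epsilon^{-8}\ln^2(1/\epsilon).$$

*The same holds if the average in (3) is replaced by any single order.*

**Proof:** It suffices to bound the objective for a fixed order and fixed beliefs $b$.

*Choosing a scale.* The function $h(\rho)=\sum_iH_b(x_i\mid x_{P_i^\rho})$ is nonincreasing and lies in $[0,n\ln q]$. So some $\rho\le R-2K$ satisfies

$$h(\rho)-h(\rho+2K)=O(nK/R).\tag{5}$$

Let $\pi_i$ and $\pi_i'$ be the conditional laws of $x_i$ under $b$, given $x_{P_i^\rho}$ and $x_{P_i^{\rho+2K}}$ respectively. The left side of (5) is the sum of the expected divergences $\mathrm{KL}(\pi_i'\|\pi_i)$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\sum_iE_b\|\pi_i-\pi_i'\|_1=O\big(n\sqrt{K/R}\big).\tag{6}$$

*Extracting perturbations.* Let $\kappa(\cdot\mid\pi,a)$ be the law of the Gumbel vector in (G2) conditioned on $X=a$. For a center $u$, draw $x$ on $B_R(u)$ from $b$. Then draw $\gamma_j\sim\kappa(\cdot\mid\pi_j,x_j)$ independently for $j\in B_{2K}(u)$.

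By consistency of the beliefs, the joint law of $(x_j,\gamma_j)_{j\in J}$ is the same for all centers $u$ with $J\subset B_{2K}(u)$. So $E_b$ extends unambiguously to functions of such variables. By (G2), each $\gamma_i$ on its own is a Gumbel vector, and $E_b\gamma_i(x_i)=H_b(x_i\mid x_{P_i^\rho})$.

Use $h(R)\le h(\rho)$, property (a) and the definition of $m_i$. They show that the objective is at most

$$\sum_\alpha\phi_\alpha(0)+\sum_iE_bY_i+O(\epsilon n),\qquad Y_i=m_i(\gamma)+s_i(x_i;\gamma)-(E_is_i)(x_i;\gamma).$$

The operators $E_u$ still integrate against *independent* Gumbel vectors, and they hold $x_i$ fixed. By (c), it remains to compare $E_bY_i$ with $Em_i$.

*Comparing.* Since $m_i$ depends only on $\gamma_1,\dots,\gamma_i$, we have $Y_i-Em_i=\sum_uD_{ui}$, where

$$D_{ui}=\begin{cases}(E_u-E_{u-1})\,m_i&u\le i,\\ \big((E_u-E_{u-1})s_i\big)(x_i;\gamma)&u>i.\end{cases}$$

By (b), $D_{ui}=0$ unless $i\in B_K(u)$. The sum $D_u=\sum_iD_{ui}$ therefore has three properties.

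* It depends only on $\gamma_u$ and on the pairs $(x_j,\gamma_j)$ with $j\in P_u^{2K}$.
* It has mean zero when $\gamma_u$ is replaced by an independent Gumbel vector.
* It satisfies $|D_u|=O(KM)$. This follows from (d), since the direct effect of $\bar\gamma_u$ on $m_u$ is at most $2M$.

In the experiment centered at $u$, condition on $x_{P_u^{\rho+2K}}$ and on all $\gamma_j$ with $j\in P_u^{2K}$. These perturbations were generated from $x_{P_u^{\rho+2K}}$ alone. Hence the conditional law of $x_u$ is $\pi_u'$, and that of $\gamma_u$ is $\sum_a\pi_u'(a)\kappa(\cdot\mid\pi_u,a)$. With $\pi_u$ in place of $\pi_u'$, this mixture is the Gumbel law. It follows that

$$|E_bD_u|\le O(KM)\,E_b\|\pi_u-\pi_u'\|_1 .$$

Summing over $u$ and applying (6), the objective is at most

$$\ln Z+O\big(\epsilon+MK^{3/2}R^{-1/2}\big)\,n .$$

For the stated $R$ the error is $O(\epsilon n)$. Rescaling $\epsilon$ completes the proof. □

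The theorem also covers independent sets in bipartite graphs of bounded degree, at any fixed fugacity $\lambda$. Replace each edge constraint by a penalty $J$, which can only increase $U_R$. The resulting model is attractive once the states on one side are reversed. Deleting the violating vertices on that side shows that $Z$ grows by a factor of at most $(1+\lambda e^{-J})^n$. So it suffices to take $J=\ln(1+\lambda/\epsilon)$.

## 4 The Limit of Upper Bounds for Mixed Models

We turn to binary pairwise models with couplings of either sign,

$$\phi(x)=\sum_i\theta_ix_i+\sum_{ij}J_{ij}x_ix_j,\qquad x_i\in\{-1,1\}.$$

The *attractive double cover* [22] has spins $y_{i,\sigma}$ for $\sigma=\pm1$, and potential

$$\hat\phi(y)=\sum_{i,\sigma}\sigma\theta_i\,y_{i,\sigma}+\sum_{ij,\sigma}|J_{ij}|\,y_{i,\sigma}\,y_{j,\,\sigma\,\mathrm{sign}J_{ij}} .$$

Let $\hat Z$ be its partition function. Its Gibbs distribution is invariant under $y_{i,\sigma}\mapsto-y_{i,-\sigma}$.

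We first show that regions much larger than the girth still cannot detect that the signs are frustrated. This is a signed variant of a construction in [3], and we include a short proof.

**Theorem 3.** *Let $0<\nu<1$ and let the girth $g$ be sufficiently large in terms of $\nu$. There are beliefs over signs $\sigma_i$, on all sets of size at most $e^{\nu g/10}$, under which every edge has $\sigma_i\sigma_j=\mathrm{sign}J_{ij}$ with probability $1-O(\sqrt\nu)$.*

**Proof:** Set $\ell=\lfloor(g-1)/2\rfloor$ and $t=1-\nu$. If $i,j$ are at distance $d\le\ell$, let $\Sigma_{ij}$ be $t^d$ times the product of the signs along their unique shortest path. Otherwise let $\Sigma_{ij}=0$.

Fix a set $S$ of size $k\le e^{\nu g/10}$. Let $F$ be the subgraph formed by $S$ and the paths of length at most $\ell$ between its elements. It has $N\le k^2\ell$ vertices. Let $A_m$ be the matrix of signed counts of non-backtracking walks of length $m$ in $F$.

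Distinct non-backtracking walks of length at most $\ell$ from a vertex have distinct endpoints. So at most $N^{\lceil m/\ell\rceil}$ such walks of length $m$ start at any vertex. For large $g$, the series $\Gamma(t)=\sum_{m\ge0}t^mA_m$ therefore converges, and its terms with $m>\ell$ have total operator norm at most

$$\ell N\sum_{j\ge1}(Nt^\ell)^j\le2k^4\ell^3e^{-\nu\ell}\le\nu .$$

The terms with $m\le\ell$, restricted to $S$, sum to $\Sigma_S$.

Let $D$ be the degree matrix of $F$. Then $A_2=A_1^2-D$, and $A_{m+1}=A_mA_1-A_{m-1}(D-I)$ for $m\ge2$. These recurrences give

$$\Gamma(\tau)\big(I-\tau A_1+\tau^2(D-I)\big)=(1-\tau^2)I,\qquad0\le\tau\le t .$$

So the symmetric matrix $\Gamma(\tau)$ is never singular. Since $\Gamma(0)=I$, it stays positive definite, and hence $\Sigma_S+\nu I\succeq0$.

Let $\sigma_S$ be the signs of a centered Gaussian vector with covariance $\Sigma_S+\nu I$. These laws are consistent across sets $S$. An edge is violated with probability $\frac1\pi\arccos\frac{1-\nu}{1+\nu}=O(\sqrt\nu)$. □

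**Theorem 4.** *Fix $\epsilon$, $W$ and a degree bound $\Delta\ge2$, and let $R$ be the smallest radius allowed by Theorem 2. There is an absolute constant $c>0$ such that every binary pairwise model of sufficiently large girth $g$ satisfies*

$$\Big|U^{(k)}-\tfrac12\ln\hat Z\Big|\le\epsilon n\qquad\text{for all}\qquad\Delta^{R+1}\le k\le e^{c\epsilon^2g/W^2}.$$

*The explicit bound $U_R$ satisfies the same estimate.*

**Proof:** *Upper estimate.* Take beliefs for (3) and an order. Lift the beliefs to the cover by $y_{i,\sigma}=\sigma x_i$, and order the cover first by $i$ and then by $\sigma$. The lifted beliefs are consistent, and their expected potential is $2E_b\phi$.

Since $g>R$, the two copies of $i$ are more than $R$ apart. So the predecessors of $(i,\sigma)$ within distance $R$ project into $P_i^R$. Each of the two lifted entropy terms is thus at least $H_b(x_i\mid x_{P_i^R})$. Theorem 2, applied to the cover, gives $2U_R\le\ln\hat Z+2\epsilon n$.

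*Lower estimate.* Draw $y$ from the Gibbs distribution of the cover. Independently, draw $\sigma$ from the beliefs of Theorem 3, with $\nu$ a small multiple of $\epsilon^2/W^2$. Define beliefs by $x_i=\sigma_iy_{i,\sigma_i}$.

By the symmetry of the cover, $\theta_ix_i$ has half the expected value of the two field terms above $i$. The same is true of $J_{ij}x_ix_j$ given $\sigma_i\sigma_j=\mathrm{sign}J_{ij}$. Hence

$$E_b\phi\ge\tfrac12E\hat\phi(y)-O(\sqrt\nu\,Wn)\ge\tfrac12E\hat\phi(y)-\epsilon n .$$

Put $Y_i=(y_{i,+},y_{i,-})$. For fixed signs, symmetry shows that $(y_{i,\sigma_i})_{i\in S}$ and $(y_{i,-\sigma_i})_{i\in S}$ have the same entropy given $Y_T$. Together they determine $Y_S$. Therefore

$$H_b(x_S\mid x_T)\ge H(x_S\mid Y_T,\sigma_{S\cup T})\ge\tfrac12H(Y_S\mid Y_T).$$

Apply any entropy bound (1) to the genuine random variables $Y_i$. It shows that the entropy term in (2) is at least $\frac12H(y)$. Since $E\hat\phi(y)+H(y)=\ln\hat Z$, we obtain $U^{(k)}\ge\frac12\ln\hat Z-\epsilon n$.

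Finally, $U^{(k)}\le U_R$ in the stated range. □

When $g=\Omega(\log n)$, the range of $k$ extends to a power of $n$. Throughout that range, no choice of regions or counting numbers in (1) improves on $U_R$ by more than $2\epsilon n$.

## 5 Tight Upper Bounds under Correlation Decay

We now allow arbitrary potentials and short cycles, and assume instead that correlations decay. Potentials may equal $-\infty$, provided that the state $0$ is *safe*: $\phi(0)$ is finite, and setting arguments to $0$ never makes a finite potential infinite. A *pinning* is a partial assignment of positive probability.

**Theorem 5.** *Assume that the state $0$ is safe and that the degree is at most $\Delta$. Suppose that for some $c,C>0$ and $\vartheta<1$ the following hold, for all pinnings, free variables $i$ and distances $r$.*

*(i) Every positive conditional probability of a state of $i$ is at least $c$.*

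*(ii) Two pinnings that agree on $B_r(i)$ give marginals at $i$ that differ by at most $C\vartheta^r$.*

*(iii) $\sum_{j\notin B_r(i)}\max_{a,a'}|\mathrm{Cov}(1[x_i=a],1[x_j=a'])|\le C\vartheta^r$ under the pinning.*

*Then $U_R\le\ln Z+C'e^{-c'R}n$, where $c',C'>0$ depend only on these constants and $q$.*

**Proof:** We may assume that $R$ is large. Set $\rho=\lfloor R/2\rfloor$, and fix beliefs with a finite objective.

For each $i$, draw $x$ on $B_R(i)$ from $b$. Independently for each $j\in B_\rho(i)\setminus\{i\}$, pin $j$ to $x_j$ with probability $t$, pin it to $0$ with probability $s$, and otherwise leave it free. Pin every variable outside $B_\rho(i)$ to $0$, and let $p_i$ be the resulting conditional distribution. Since $0$ is safe, the following polynomials on the triangle $t,s\ge0$, $t+s\le1$ are finite:

$$A(t,s)=\sum_iE\ln p_i(i\text{ has state }x_i),\qquad B(t,s)=\sum_iE\ln p_i(i\text{ has state }0).$$

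We evaluate them on the three sides of the triangle.

*The side $s=0$.* Generate the order in (3) by independent uniform times. Cross entropy dominates entropy, so the entropy term of (3) is at most $-\int_0^1A(t,0)\,dt$.

*The side $t=0$.* The beliefs play no role here. The chain rule for $p(0)$, with (i) and (ii), gives

$$\int_0^1B(0,s)\,ds=\phi(0)-\ln Z+O(\vartheta^\rho n).$$

*The side $t+s=1$.* All neighbors of $i$ are pinned, so the $i$-th term of $A-B$ is the expected change in potential when $i$ moves from $0$ to $x_i$. Summed over $i$, this is the derivative in $t$ of the expected potential, factor by factor. Hence

$$\int_0^1(A-B)(t,1-t)\,dt=E_b\phi-\phi(0).$$

By Green's theorem, the objective is at most

$$\ln Z+O(\vartheta^\rho n)+\iint|\partial_tB-\partial_sA|\,dt\,ds .$$

It remains to bound the integrand. For distinct $i,j$ at distance at most $\rho$, leave both variables free. For $u\in\{i,j\}$ define

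$$I^u_{ij}=\ln\frac{p_u(i\text{ has state }x_i,\ j\text{ has state }0)}{p_u(i\text{ has state }x_i)\ p_u(j\text{ has state }0)} .$$

Differentiation gives $\partial_sA=\sum_{i,j}EI^i_{ij}$ and $\partial_tB=\sum_{i,j}EI^j_{ij}$. Split the pairs at distance $r=\lfloor\kappa\rho\rfloor$, where $\kappa>0$ is a small constant.

For a near pair, both terms can be generated from the same $x$ on $B_R(i)$ and the same pinning choices. The two pinnings then agree within distance $\rho-r$ of both $i$ and $j$. By (i) and (ii), the near pairs contribute $O(\Delta^{r+1}\vartheta^{\rho-r}n)$ in total.

For a far pair, (i) bounds $|I^i_{ij}|$ by a constant times the corresponding covariance under $p_i$. The variable $j$ is free with probability $1-t-s$ in the original experiment. So (iii) gives

$$\sum_{j\notin B_r(i)}E|I^i_{ij}|=O\Big(\min\Big\{\frac{\vartheta^r}{1-t-s},\ \Delta^{\rho+1}\Big\}\Big).$$

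The integral of this bound over the triangle is $O(\rho\vartheta^r)$. The terms $I^j_{ij}$ are bounded in the same way, by summing over $i$. For small $\kappa$, all contributions are exponentially small in $R$. □

## 6 When Tightening Converges

Tightening *converges* on a class of models if $(U_R-\ln Z)/n\to0$ as $R\to\infty$, uniformly over the class. It *fails* if, for some $c>0$, arbitrarily large models in the class have $U^{(k)}\ge\ln Z+cn$ for all $k\le n^c$.

**Theorem 6.**

1. *Let $\Gamma$ be a finite set of rational-valued potentials on $q$ states. Consider models with arbitrary local fields, whose factors are $\beta$ times members of $\Gamma$, with each variable in at most $\Delta$ factors. If some total order of the states makes all of $\Gamma$ supermodular, then tightening converges for all $\Delta$ and $\beta>0$. Otherwise it fails for some $\Delta$ and $\beta$.*
2. *Consider Ising models of degree at most $\Delta\ge3$, with $|J_{ij}|\le\beta$ and bounded fields. Tightening converges if $(\Delta-1)\tanh\beta\le1$, and fails otherwise.*
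3. *For the hard-core model on graphs of degree at most $\Delta\ge3$, tightening converges at every fugacity $0<\lambda\le\lambda_c=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.*

**Proof:** *Part 1.* Convergence is Theorem 2. If no suitable order exists, we use the classification of conservative finite-valued constraint languages [16, 17]. It provides two states $a\ne a'$ and a finite gadget, built from $\Gamma$ and local fields, with two terminals. The maximizers of the gadget restrict on the terminals to exactly $(a,a')$ and $(a',a)$. Normalize its maximum to $0$.

Take graphs of fixed degree and logarithmic girth in which every cut misses a constant fraction of the $m$ edges. Non-bipartite Ramanujan graphs have these properties [20]. Place a gadget on each edge. Then $n=O(m)$ and $\ln Z\le-\Omega(\beta m)+n\ln q$.

Apply Theorem 3 with all edge signs negative. Give each terminal the state $a$ or $a'$ according to $\sigma$, and complete each gadget optimally. Any $k$ variables depend on at most $2k$ signs. Entropy terms are nonnegative, so $U^{(k)}\ge-O(\beta\sqrt\nu\,m)$ for $k\le n^{\Omega(\nu)}$. Choose $\nu$ small and then $\beta$ large.

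*Part 2.* In a binary pairwise model, the marginal of $i$ equals the root marginal on the tree of self-avoiding walks from $i$, under any pinning and for all fields [25]. Each edge of this tree contracts changes in log-odds by a factor $\tanh\beta$. This gives (ii) with $\vartheta=(\Delta-1)\tanh\beta$. Differentiating with respect to $\theta_j$ gives (iii), and (i) holds because the fields are bounded.

So Theorem 5 applies when $\vartheta<1$. The case $\vartheta=1$ follows, because scaling all couplings by $1-\delta$ changes both $U_R$ and $\ln Z$ by $O(\delta n)$.

For $\vartheta>1$, take $\Delta$-regular graphs of logarithmic girth, zero fields, and couplings $\pm\beta$. Averaging over the signs shows that some choice has

$$\ln Z\le nf_0,\qquad f_0=\ln2+\tfrac\Delta2\ln\cosh\beta .$$

The cover is a $\Delta$-regular ferromagnet of diverging girth. Its free energy per site converges to the ferromagnetic Bethe value [7], which exceeds $f_0$ when $\vartheta>1$. Theorem 4 now gives failure.

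*Part 3.* The unoccupied state is safe, and (i) is immediate. For $\lambda<\lambda_c$, condition (ii) is the strong spatial mixing theorem of [25].

Chen, Liu and Vigoda [4] prove two further facts, under any pinning. The influence of $i$ on $j$ is the sum of its influences on the copies of $j$ in the self-avoiding walk tree. The total absolute influence on a level of that tree decays exponentially with the depth. Covariances are bounded by influences, so (iii) follows. The case $\lambda=\lambda_c$ follows by continuity, as in Part 2. □

The threshold in Part 3 is the best possible for efficiently computable bounds. Above $\lambda_c$ it is NP-hard, under randomized reductions, to approximate $\ln Z$ within $cn$ for some $c>0$ [23].

Conditioning in (1) is essential for these results. A fractional covering uses the entropy bound $\sum_rc_rH(x_r)$, with $c_r\ge0$ and $\sum_{r\ni i}c_r=1$. Let $\partial r$ be the set of variables in $r$ that have a neighbor outside $r$.

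**Theorem 7.** *Consider the Ising model with zero fields, couplings $\beta>0$ and degree at most $\Delta$. Every fractional covering bound exceeds $\ln Z$ by at least $c(\beta,\Delta)\sum_rc_r|\partial r|$, where $c(\beta,\Delta)>0$. On expanders this is $\Omega(n)$ for all regions of size at most $n/2$.*

**Proof:** Evaluate the bound at the true marginals. For any order, let $P_i$ be the set of all predecessors of $i$. By the chain rule, the excess over $\ln Z$ is

$$\sum_rc_r\sum_{i\in r}I(x_i;x_{P_i\setminus r}\mid x_{P_i\cap r}).$$

Under any pinning, two adjacent free spins have all four probabilities bounded below. Their log-odds ratio is at least $4\beta$, because they remain positively correlated when their edge is deleted (the FKG inequality). So their mutual information is bounded below by a positive constant.

In a random order, each $i\in\partial r$ is preceded by an outside neighbor with probability at least $1/2$. Averaging over orders proves the first claim. On expanders $|\partial r|=\Omega(|r|)$, and $\sum_rc_r|r|=n$. □

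## 7 Related Work

Hazan, Peng and Shashua [13] compute fractional covering bounds on general region graphs and optimize their covering numbers. Our question is what such optimization can achieve. The entropy bound in (3) is a conditional entropy decomposition, due to Globerson and Jaakkola [10]. Our contribution is its analysis.

Earlier accuracy guarantees for convex bounds rely on the structure of the graph. Risteski [26] treats dense graphs and graphs of low threshold rank. Jain, Koehler and Risteski [14] treat the mean-field regime. Cosson and Shah [5] give graph-dependent approximation ratios for tree-reweighted bounds. Theorem 2 holds on sparse expanders and in the presence of several phases.

The sequential perturbation identity behind (G1) is due to Hazan and Jaakkola [12]. Liu and Yin [18] recently combined it with the Lovász extension. They obtain randomized lower estimates of $\ln Z$ with error $\epsilon n$ for log-supermodular weights, and relative approximations in time $\exp(\tilde O(n^{1/3}))$. The iteration in Theorem 1 optimizes a relaxation of the same kind, and our certificate is a martingale dual in the sense of [2]. We therefore do not claim the first approximation algorithm for attractive models. What is new is a local certificate of bounded total sensitivity, and its transfer to beliefs that have no joint distribution.

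Ruozzi [21] showed that covers of attractive models have no larger free energy per site. Ruozzi and Jebara [22] studied the attractive double cover in connection with belief propagation. At zero temperature this cover corresponds to roof duality [11], and Theorem 4 can be read as a version of roof duality at positive temperature. Theorem 3 adapts the locally consistent Gaussian construction of Charikar, Makarychev and Makarychev [3].

Under correlation decay, local formulas for the pressure of lattice models appear in [9, 15]. Random-order entropy formulas for Gibbs measures on trees appear in [1], and [8] gives convergent convex bounds for lattice Hamiltonians. Theorem 5 controls all locally consistent beliefs on arbitrary graphs of bounded degree.

## 8 Conclusions and Discussion

We showed that one concave program converges to the free energy of attractive models, and of the Ising and hard-core models up to their uniqueness thresholds. For binary pairwise models of large girth, convex region bounds compute the free energy of the attractive double cover, even when their regions have polynomial size. Closing the remaining gap requires constraints beyond local consistency, for example semidefinite ones.

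Our guarantees concern the error per variable, and they do not give a relative approximation of $Z$. The exponent $8$ in Theorem 2 is unlikely to be optimal. Although the program has size linear in $n$, its size on expanders is doubly exponential in the radius. It would be useful to know whether much smaller regions suffice, and whether the dependence on $W$ can be removed. We also do not know a counterpart of Theorem 4 for three or more states.
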